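# Distilling Cross-Encoders into Polynomial-Size Dual Encoders Costs a Tight √k Factor in the Worst Case, Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems distill accurate cross-encoders into dual encoders, whose documents can be indexed. Most theory for this step asks whether suitable embeddings exist. We determine how much is lost when a polynomial-size circuit must also compute them. Suppose the teacher is a circuit with bounded scores. Suppose also that freely chosen $k$-dimensional embeddings match it to within $\varepsilon$, both in mean absolute error on the data and in root mean square on independently drawn query-document pairs. When at least half of the data consists of independent pairs, a student with a polynomial-size query encoder attains mean absolute error $(\frac12\sqrt k+2)\varepsilon$. Our main result is that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the term $\frac12\sqrt k\,\varepsilon$ cannot be improved in the worst case, even with an unrestricted document encoder and any polynomial dimension. Under this assumption the worst-case teacher-student gap in cross-entropy is $\Theta(\min\{1,\sqrt k\,\varepsilon\})$. On our hard task, two dimensions suffice for perfect retrieval, yet no polynomial-size query encoder has contrastive loss noticeably below chance. The proof turns any better query encoder into a satisfiability solver.

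## 1 Introduction

Neural information retrieval (IR) relies on two kinds of model. A *cross-encoder* (CE) reads a query and a document together, so searching with it takes one evaluation per document. A *dual encoder* (DE) embeds the two separately and takes an inner product, so its document vectors can be computed in advance. Distillation tries to give a DE the accuracy of a CE.

Kim et al. (2023) developed two ideas for this purpose. Their *asymmetric* student has a small query encoder and a large document encoder, which runs only offline. They also train the student to match the teacher's *embeddings* as well as its scores. A CE has no separate query and document embeddings, so they first convert it into a *dual-pooled* model that outputs proxies for them. With a DE teacher, their best student reaches an MSMARCO re-ranking MRR@10 of 36.5 against the teacher's 36.8. With a CE teacher it reaches 36.9 against 40.0.

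The usual explanation for such a gap is that the embeddings have too few dimensions (Weller et al., 2025). However, freely chosen vectors often need very few (Wang et al., 2026; Bangachev et al., 2026), and real indices support much higher recall than trained query encoders achieve (Wikum et al., 2026). This suggests the following question.

> *If a small cross-encoder computes the relevance scores, and good embeddings for these scores exist, must a small query encoder be able to compute good embeddings?*

We give a sharp worst-case answer. Our contributions are as follows.

- We show that passing from free $k$-dimensional embeddings to a polynomial-size query encoder multiplies the score error by at most $\frac12\sqrt k+2$, for bounded teachers on tasks where at least half of the pairs are independent. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the factor $\frac12\sqrt k$ is necessary (Sec. 3).
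- We prove an unconditional decoding theorem for queries that describe their answer up to an affine change of coordinates. If *some* document encoder gives the query encoder a small average advantage over random negatives, then the answer can be computed from the query encoder alone (Sec. 4).
- We derive consequences for the size and depth of query encoders, asymmetric students, dual pooling and late interaction, under the complexity assumptions stated with each (Sec. 5).

The lower bounds concern the existence of a student. They therefore hold for every training method and any amount of data, and when the teacher's weights and the whole corpus are known in advance.

## 2 Background

Let $\mathcal Q$ and $\mathcal D$ be finite sets of bit strings, the queries and the documents. A *task* is a distribution of triples $(q,d,y)$ with relevance label $y\in\{0,1\}$. Write $\mu$ for the law of $(q,d)$, $\mu_Q$ and $\mu_D$ for its marginals, and $\mu^\times=\mu_Q\times\mu_D$. As in the analysis of Kim et al., the risk of a scorer $s$ is its binary cross-entropy,

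$$R(s)=\mathbb E\ln\big(1+e^{-(2y-1)s(q,d)}\big).$$

A task is *balanced* if $\mu\ge\frac12\mu^\times$ pointwise. For example, this holds when every positive pair comes with an in-batch negative.

### 2.1 Teachers, students and free embeddings

We model networks as Boolean circuits. Their outputs are fixed-point numbers in one common two's-complement format. The size of a circuit counts its gates and its output bits.

**Teacher.** A teacher is a circuit of size $S$ that computes a score $s^{\rm t}(q,d)\in[-M,M]$.

**Student.** A student is a scorer $s^{\rm s}(q,d)=\langle f(q),g(d)\rangle$. Its query encoder $f$ is a circuit, whose size we call $T$. The dimension is therefore at most $T$. Its document encoder $g$ is an arbitrary real vector-valued function. This is the most permissive form of the asymmetric configuration.

**Free embeddings.** A free scorer of dimension $k$ is $s^*(q,d)=\langle F(q),G(d)\rangle$, where $F$ and $G$ are arbitrary maps into $\mathbb R^k$.

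### 2.2 Score-based distillation

The distillation error of a scorer is $\operatorname{Err}(s)=\mathbb E_\mu|s-s^{\rm t}|$. The loss is 1-Lipschitz in the score, so

$$R(s)-R(s^{\rm t})\le \operatorname{Err}(s).\tag{1}$$

Write $\|h\|_\times=(\mathbb E_{\mu^\times}h^2)^{1/2}$. We call the teacher **$(k,\varepsilon)$-embeddable** if some free scorer $s^*$ of dimension $k$ satisfies

$$\operatorname{Err}(s^*)\le\varepsilon\qquad\text{and}\qquad\|s^*-s^{\rm t}\|_\times\le\varepsilon .$$

## 3 Teacher-student gap: The price of computing the embeddings

The following is our main result. Proofs for this section are in Appendix A.

**Theorem 3.1 (Tight teacher-student gap).** *Fix an integer $k\ge1$ and $\varepsilon>0$.*

*(a) Every $(k,\varepsilon)$-embeddable teacher on a balanced task has a student of dimension at most $k$, with a query encoder of size $\operatorname{poly}(S,k,M/\varepsilon)$, such that*

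$$\operatorname{Err}(s^{\rm s})\le\big(\tfrac12\sqrt k+2\big)\varepsilon .$$

*Without balance, the same holds with the bound $(\sqrt k+2)\varepsilon$.*

*(b) Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For $n$ in an infinite set $\mathcal N$, there are balanced tasks and $(k,\varepsilon)$-embeddable teachers, of size $\operatorname{poly}(n)$ and with $M\le\frac12\sqrt k\,\varepsilon$, with the following property. Every sequence of students with query encoders of size $\operatorname{poly}(n)$ satisfies, for large $n\in\mathcal N$,*

$$\operatorname{Err}(s^{\rm s})\ge\tfrac12\sqrt k\,\varepsilon-o(1),\qquad R(s^{\rm s})-R(s^{\rm t})\ge\tfrac16\min\{1,\sqrt k\,\varepsilon\}.$$

The zero scorer has risk $\ln2$. Together with (1), the theorem therefore shows that the worst-case gap is $\Theta(\min\{1,\sqrt k\,\varepsilon\})$ if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The students in (b) are not limited to dimension $k$, and their embeddings may have any norm.

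The theorem also locates a threshold. Suppose a family of uniformly bounded teachers is $(k,\varepsilon_k)$-embeddable for every $k$. If $\varepsilon_k=o(k^{-1/2})$, then polynomial-size query encoders reach any fixed accuracy. Our hard teachers, scaled to $M=1$, have $\varepsilon_k=2k^{-1/2}$ for all $k$ at once, and the error of their students stays at $1-o(1)$.

Part (a) is a short argument: the student inherits the free document embeddings and regresses teacher scores on them. Those embeddings may be unknown, or expensive to compute. The next result attains the same order without them, using a regularized version of the anchor method of Yadav et al. (2022).

**Proposition 3.2 (Learning from unpaired samples).** *Let the teacher be $(k,\varepsilon)$-embeddable on any task. Draw $q_1,\dots,q_m\sim\mu_Q$ and $d_1,\dots,d_m\sim\mu_D$, all independently. Put $\lambda=m\varepsilon/\sqrt k$ and*

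$$B_{ij}=s^{\rm t}(q_i,d_j),\quad f(q)_j=s^{\rm t}(q,d_j),\quad b(d)_i=s^{\rm t}(q_i,d),\quad U=(B^\top B+\lambda^2I)^{-1}B^\top .$$

*Let $g(d)=Ub(d)$ if $\|Ub(d)\|\le2$, and $g(d)=0$ otherwise. Then*

$$\mathbb E\operatorname{Err}(s^{\rm s})\le12\sqrt k\,\varepsilon+15kM/\sqrt m .$$

Each of these two encoders makes $m$ teacher calls. The construction needs no labels and no sample of relevant pairs.

## 4 Decoding a query encoder

We now describe the task behind Theorem 3.1(b). Proofs for this section are in Appendix B.

### 4.1 The retrieval task

The corpus is $\mathcal D=\mathbb F_2^n$, with $n\ge2$ and $N=2^n$. Let $\Gamma$ be the group of affine bijections of $\mathbb F_2^n$. A query is a pair $q=(\varphi,A)$. Here $A\in\Gamma$, and $\varphi$ is a Boolean circuit with exactly one satisfying assignment $w_\varphi$. A document $d$ is relevant if $\varphi(A(d))=1$, so the only relevant document is $d^+=A^{-1}(w_\varphi)$. The teacher checks this condition:

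$$s^{\rm t}(q,d)=M\big(2\varphi(A(d))-1\big).$$

When $\varphi$ is a 3-CNF formula, a threshold circuit of constant depth and polynomial size does this.

A distribution $\rho$ of circuits $\varphi$ defines a task as follows. Draw $\varphi\sim\rho$, a uniform $A\in\Gamma$, and a uniform $d^-\neq d^+$. Output $(q,d^+,1)$ or $(q,d^-,0)$ with equal probability. The document marginal is uniform, and the task is balanced.

The geometry of this task is simple. Placing the documents on a circle and setting $F(q)=G(d^+)$ gives perfect retrieval in two dimensions. A binary code of relative distance $1/4$ gives cosine margin $1/2$ in $O(n)$ dimensions.

### 4.2 The decoding theorem

Fix $\varphi$, write $w=w_\varphi$, and regard the query encoder as a function of $A$. Define its *advantage* by

$$\operatorname{Adv}_w(f,g)=\mathbb E\min\{1,\Delta\},\qquad \Delta=\langle f(A),\,g(d^+)-g(d^-)\rangle .$$

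Equivalently, $1-\operatorname{Adv}_w$ is the pairwise hinge loss against a random negative.

**Theorem 4.1 (Decoding).** *Let $f$ be a vector-valued function on $\Gamma$ with at most $T$ fixed-point output bits, and let $1/\eta$ be a positive integer. Suppose $\operatorname{Adv}_w(f,g)\ge\eta$ for some $g$.*

*(a) A randomized algorithm, given $n,T,\eta$ and oracle access to $f$, runs in time $\operatorname{poly}(n,T,1/\eta)$ and outputs a list that contains $w$ with probability at least $1/2$.*

*(b) If all values of $f$ and $g$ have norm at most a given $K\ge1$, then $\operatorname{poly}(n,K,1/\eta)$ nonadaptive calls to $f$ suffice. Once the random choices are fixed, the remaining computation has a circuit of size $T\cdot\operatorname{poly}(n,K,1/\eta,\log T)$. It also has a constant-depth threshold circuit of size $\operatorname{poly}(n,T,K,1/\eta)$.*

The algorithm never sees $g$, which is why the cost of the document encoder plays no role.

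The proof splits the queries into families within which the relevant document switches between two fixed documents, according to a parity of $w$. Averaging over the families reproduces the experiment with a uniformly random negative. Within a good family, an unknown linear functional of $f$ predicts the parity. We eliminate the functional by comparing query embeddings with one another, and then apply Goldreich–Levin decoding.

### 4.3 Polynomial-size students perform at chance

**Theorem 4.2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. There are an infinite set $\mathcal N$ and distributions $\rho_n$ of uniquely satisfiable 3-CNF formulas with the following property. Fix an integer $c\ge1$ and $\gamma>0$, and put $\eta=n^{-c}$. For all large $n\in\mathcal N$, every student with $T\le n^c$ satisfies the following on the task defined by $\rho_n$.*

1. *$\mathbb E\min\{t,\Delta\}\le\eta t$ for every $t>0$. In particular, the student does not rank $d^+$ strictly first on every query.*
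2. *$\operatorname{Err}(s^{\rm s})\ge(1-\eta)M$ and $R(s^{\rm s})\ge(1-\eta)\ln2$. For every $L\ge2$, the expected softmax cross-entropy against $L-1$ independent uniform irrelevant documents is at least $(1-\eta)\ln L$.*
3. *Suppose the embeddings are nonzero. Let $\operatorname{rank}_\gamma(q)$ count the documents whose cosine similarity to $q$ exceeds that of $d^+$ minus $\gamma$. Then $\Pr[\operatorname{rank}_\gamma(q)\le\alpha N]\le\alpha+\eta$ for every $\alpha\in[0,1]$.*

*If injective one-way functions secure against polynomial-size circuits exist, the same conclusions hold for all large $n$, with an efficiently samplable distribution of circuits $\varphi$.*

Item 3 says that, at any fixed cosine margin, recall is at most negligibly above that of a random list.

## 5 Consequences for student design

Proofs for this section are in Appendix C.

### 5.1 Size and depth of the query encoder

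Let $\Phi_n$ be any nonempty set of uniquely satisfiable circuits with $n$ inputs and polynomial size. Let $\operatorname{Sol}_n$ be the least size of a circuit that maps every $\varphi\in\Phi_n$ to $w_\varphi$. Let $\operatorname{Enc}_n$ be the least query encoder size among students that have embedding norms at most 1 and advantage at least $1/2$ for every $\varphi\in\Phi_n$.

**Corollary 5.1.** *Unconditionally, $\operatorname{Enc}_n\le\operatorname{Sol}_n+\operatorname{poly}(n)$ and $\operatorname{Sol}_n\le\operatorname{poly}(n)\cdot\operatorname{Enc}_n$.*

Thus embedding one of these queries costs about as much as writing down its answer. If exhaustive search is essentially optimal for $\Phi_n$, the query encoder needs size $N^{1-o(1)}$, which is the cost of running the teacher on the whole corpus.

The obstruction also appears for queries that can be answered in polynomial time.

**Corollary 5.2.** *Let $\varphi$ range over nonsingular linear systems over $\mathbb F_2$, so that the teacher is in $\mathsf{TC}^0$. Suppose some family of students has query encoders in $\mathsf{TC}^0$, polynomially bounded embedding norms, and inverse-polynomial advantage for every $\varphi$. Then $\mathsf{NC}^1=\mathsf{TC}^0$, for the nonuniform versions of these classes.*

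Log-precision Transformers of constant depth lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023), so the corollary covers such query encoders with any fixed number of layers.

### 5.2 Asymmetric students

A large document encoder does not help on the task of Theorem 4.2. On the transposed task it is necessary.

**Corollary 5.3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and exchange the roles of queries and documents in the task of Theorem 4.2. A query encoder of size $O(n)$, with an unrestricted document encoder, attains arbitrarily small risk. Every DE whose document encoder is a polynomial-size circuit has risk at least $\ln2-o(1)$ along $\mathcal N$, whatever its query encoder.*

### 5.3 Dual pooling and embedding matching

A dual-pooled CE is a circuit that outputs vectors $a(q,d)$ and $b(q,d)$, of norm at most $K$, and scores by $s^{\rm p}=\langle a,b\rangle$. For free embeddings $F$ and $G$, let

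$$\delta=\mathbb E_\mu\big[\|a(q,d)-F(q)\|+\|b(q,d)-G(d)\|\big].$$

This is the population value of the sum of the two embedding-matching losses of Kim et al.

**Proposition 5.4.** *On a balanced task, some student whose encoders each call the dual-pooled CE once satisfies $\mathbb E_\mu|s^{\rm s}-s^{\rm p}|\le3K\delta$. Consequently, if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, every polynomial-size dual-pooled CE on the task of Theorem 4.2 has $R(s^{\rm p})+3K\delta\ge\ln2-o(1)$ along $\mathcal N$, for all $F$ and $G$.*

So a small *embedding* loss for free embeddings transfers to an efficient student with no dependence on dimension, whereas a small *score* loss can grow by a factor of order $\sqrt k$. The difficulty lies in the conversion step. Our teacher has no accurate polynomial-size dual-pooled version, of bounded norm, whose proxy embeddings can be matched closely.

### 5.4 Late interaction

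A late-interaction model scores by $\sum_i\max_j\langle f_i(q),g_j(d)\rangle$ (Khattab and Zaharia, 2020).

**Proposition 5.5.** *For 3-CNF queries, a late-interaction model with polynomial-size encoders ranks $d^+$ strictly first on every query.*

If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, this and Theorem 4.2 separate multi-vector from single-vector retrieval on a task that free single vectors solve in dimension two.

## 6 Related work

**Capacity of dual encoders.** Menon et al. (2022) show that DEs of sufficient capacity can represent broad classes of scores. Weller et al. (2025), Wang et al. (2026) and Bangachev et al. (2026) study the dimension and margin of free embeddings. Zhao and Li (2026), Jayaram (2026) and Agarwal et al. (2026) separate single vectors from richer scorers through dimension lower bounds. Those bounds are unconditional, but they give no obstruction once good free embeddings exist.

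**Hardness for query encoders.** The closest work in IR is that of Wikum et al. (2026). They distinguish the possibility that no succinct query encoder exists from the possibility that one exists and is hard to learn. They establish the latter, unconditionally, for statistical-query learners. Theorem 4.2 establishes the former, conditionally, even though a succinct CE solves the task.

**Communication and computation.** The closest work in technique is that of Harsha et al. (2007). They use one-way permutations and hard-core parities to construct functions whose short communication protocols are all inefficient. The idea of forcing one party to reveal parities of a hidden witness is theirs. In our setting an embedding may be much longer than the query, the negatives are uniformly random, and the assumption is a worst-case one. Fortnow and Grochow (2011) study the related gap between testing an equivalence and computing a complete invariant.

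Our decoder uses the algorithm of Goldreich and Levin (1989), with Rackoff's analysis. Its treatment of unbounded embeddings adapts the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004), in the spirit of Forster's (2002) sign-rank bound.

**Anchors and misspecification.** Yadav et al. (2022) embed queries by their CE scores on anchor documents, and Shevkunov et al. study the approximation power of such embeddings. A $\sqrt k$ amplification of error is familiar from misspecified linear models in bandits and reinforcement learning (Du et al., 2020; Lattimore et al., 2020). Theorem 3.1(a) has the same mechanism. The lower bounds in that literature count oracle queries, whereas our student may inspect the teacher.

## 7 Conclusion

Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, a small teacher and good embedding geometry together do not guarantee a small query encoder. In the worst case, computing the embeddings multiplies the score error by about $\frac12\sqrt k$ on balanced tasks, however large the document encoder is.

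**Limitations.** The hard tasks are synthetic and have corpora of exponential size. We do not claim that they explain the gap on any particular benchmark. The students in our upper bounds can be indexed, but may be polynomially larger than the teacher. Our recall bound needs a fixed cosine margin. Without a margin we rule out perfect retrieval and non-negligible gains in the losses of Theorem 4.2, but not successful retrieval on a constant fraction of queries.

## References

- M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
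- A. Chandra, L. Stockmeyer, U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- L. Fortnow, J. Grochow. Complexity classes of equivalence problems revisited. *Information and Computation*, 2011.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- P. Harsha, Y. Ishai, J. Kilian, K. Nissim, S. Venkatesh. Communication vs. computation. *Computational Complexity*, 2007.
- R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.
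- O. Khattab, M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. *SIGIR*, 2020.
- S. Kim, A. S. Rawat, M. Zaheer, S. Jayasumana, V. Sadhanala, W. Jitkrittum, A. K. Menon, R. Fergus, S. Kumar. EmbedDistill: A geometric knowledge distillation for information retrieval. arXiv:2301.12005, 2023.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- A. Menon, S. Jayasumana, A. S. Rawat, S. Kim, S. Reddi, S. Kumar. In defense of dual-encoders for neural ranking. *ICML*, 2022.
- W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 2023.
- S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
- K. Shevkunov, A. Ploskonosov, L. Prokhorenkova. Relevance-based embeddings. Preprint.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
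- Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- A. Wikum, N. Mishra, A. Saberi, T. Wagner. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749, 2026.
- N. Yadav, N. Monath, R. Angell, M. Zaheer, A. McCallum. Efficient nearest neighbor search for cross-encoder models using matrix factorization. *EMNLP*, 2022.
- Z. Zhao, S. Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

## A Deferred proofs from Section 3

### A.1 Proof of Theorem 3.1

**Part (a).** Let $V_1,\dots,V_\kappa$, with $\kappa\le k$, be an orthonormal basis in $L^2(\mu_D)$ for the span of the coordinates of $G$. After a linear change of $F$, we have $s^*(q,d)=\langle F(q),V(d)\rangle$ on the support of $\mu_D$. Put $\bar F(q)=\mathbb E_{d\sim\mu_D}[s^{\rm t}(q,d)V(d)]$. Bessel's inequality gives $\mathbb E_q\|\bar F(q)-F(q)\|^2\le\varepsilon^2$.

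Let $Z_i=\mathbb E|V_i|\in(0,1]$ and $m=\lceil k^{3/2}M^2/\varepsilon^2\rceil$. For each $i$, draw $d_{i1},\dots,d_{im}$ independently with probabilities $\mu_D(d)|V_i(d)|/Z_i$. Define

$$f_i(q)=\sum_{j=1}^m\operatorname{sign}(V_i(d_{ij}))\,s^{\rm t}(q,d_{ij}),\qquad g_i(d)=\frac{Z_i}{m}V_i(d).$$

The query encoder consists of at most $km$ copies of the teacher and some adders.

The variable $Z_if_i(q)/m$ has mean $\bar F_i(q)$ and variance at most $M^2/m$. Set $\xi_i(q)=Z_if_i(q)/m-F_i(q)$. For some choice of the documents $d_{ij}$,

$$\mathbb E_q\|\xi(q)\|^2\le\varepsilon^2+kM^2/m\le\bar\varepsilon^{\,2},\qquad\text{where }\bar\varepsilon=\Big(1+\frac1{2\sqrt k}\Big)\varepsilon .$$

Fix this choice and let $h=s^{\rm s}-s^*=\langle\xi(q),V(d)\rangle$. Orthonormality gives $\|h\|_\times\le\bar\varepsilon$. For every distribution $\nu$ with marginals $\mu_Q$ and $\mu_D$, Cauchy–Schwarz gives

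$$\mathbb E_\nu|h|\le(\mathbb E\|\xi\|^2)^{1/2}(\mathbb E\|V\|^2)^{1/2}\le\sqrt k\,\bar\varepsilon .$$

Taking $\nu=\mu$ yields $\operatorname{Err}(s^{\rm s})\le\varepsilon+\sqrt k\,\bar\varepsilon\le(\sqrt k+2)\varepsilon$. On a balanced task we may take $\nu=2\mu-\mu^\times$. Since $\mu=\frac12(\nu+\mu^\times)$,

$$\operatorname{Err}(s^{\rm s})\le\varepsilon+\tfrac12(\sqrt k+1)\bar\varepsilon\le\big(\tfrac12\sqrt k+2\big)\varepsilon .$$

**Part (b).** Use the tasks of Theorem 4.2, with $M$ equal to $\frac12\sqrt k\,\varepsilon$ rounded down to a multiple of $2^{-n}$. Split the corpus into $k$ cells of size at most $\lceil N/k\rceil$. Let $s^*(q,d)=M$ if $d$ lies in the cell of $d^+$, and $-M$ otherwise. This is a free scorer of dimension $k$, with $G(d)$ the indicator vector of the cell of $d$.

For each query, $s^*$ differs from $s^{\rm t}$ on at most $\lceil N/k\rceil-1\le(N-1)/k$ documents. All of them are irrelevant, and the difference is $2M$. Hence $\|s^*-s^{\rm t}\|_\times\le2M/\sqrt k\le\varepsilon$ and $\operatorname{Err}(s^*)\le M/k\le\varepsilon$. So the teacher is $(k,\varepsilon)$-embeddable.

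Item 2 of Theorem 4.2 gives the bound on $\operatorname{Err}(s^{\rm s})$. It also gives

$$R(s^{\rm s})-R(s^{\rm t})\ge\ln2-\ln(1+e^{-M})-o(1).$$

The function $M\mapsto\ln2-\ln(1+e^{-M})$ is increasing and concave, vanishes at $0$, and exceeds $0.37$ at $1$. It is therefore at least $0.37\min\{1,M\}$. Since $0.37/2>1/6$, the claim follows. ∎

### A.2 Proof of Proposition 3.2

Let $(q_0,d_0)\sim\mu$ be a test pair, independent of the anchors, and put $E=s^{\rm t}-s^*$. Let $X$ and $Y$ have rows $F(q_i)$ and $G(d_j)$, for $1\le i,j\le m$. For the same indices, define

$$W_{ij}=E(q_i,d_j),\qquad e_j=E(q_0,d_j),\qquad e'_i=E(q_i,d_0).$$

Then $B=XY^\top+W$.

**Expressing the test pair through the anchors.** Let $P$ be the orthogonal projector onto the column space of the matrix with rows $F(q_0),\dots,F(q_m)$. By exchangeability, $\mathbb EP_{00}\le k/m$. So the event $\mathcal G_Q=\{P_{00}\le1/2\}$ fails with probability at most $2k/m$.

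On $\mathcal G_Q$, put $x_i=P_{0i}/(1-P_{00})$ for $1\le i\le m$. Since $P$ fixes that matrix and $P^2=P$,

$$X^\top x=F(q_0),\qquad\|x\|^2=\frac{P_{00}}{1-P_{00}}\le2P_{00}\le1 .$$

Put $u=e-W^\top x$. Let $\tilde W$ be $W$ with $e^\top$ added as row $0$. Row $0$ of $(I-P)\tilde W$ equals $(1-P_{00})u^\top$. The rows of $(I-P)\tilde W$ are exchangeable, and their squared norms sum to at most $\|\tilde W\|_F^2$, whose mean is at most $(m+1)m\varepsilon^2$. Therefore

$$\mathbb E[\|x\|^2;\mathcal G_Q]\le2k/m,\qquad\mathbb E[\|u\|^2;\mathcal G_Q]\le4m\varepsilon^2,\qquad\mathbb E\|e\|^2\le m\varepsilon^2.\tag{2}$$

The same argument for documents gives an event $\mathcal G_D$, a vector $z$ with $Y^\top z=G(d_0)$, and $v=e'-Wz$. They obey the same bounds as $\mathcal G_Q$, $x$ and $u$.

**The error on the good events.** On $\mathcal G_Q\cap\mathcal G_D$ we have

$$f(q_0)=B^\top x+u,\qquad b(d_0)=Bz+v,\qquad s^*(q_0,d_0)=x^\top Bz-(e-u)^\top z .$$

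Thus $f(q_0)^\top Ub(d_0)-s^*(q_0,d_0)$ equals

$$x^\top(BUB-B)z+x^\top BUv+u^\top(UB-I)z+e^\top z+u^\top Uv.\tag{3}$$

The singular value decomposition of $B$ shows that $\|BUB-B\|\le\lambda/2$ and $\|U\|\le1/(2\lambda)$. It also shows that $BU$, $UB$ and $UB-I$ have norm at most 1. Apply Cauchy–Schwarz and (2) to each term, which does not require $q_0$ and $d_0$ to be independent. The expectation of the absolute value of (3), restricted to $\mathcal G_Q\cap\mathcal G_D$, is at most

$$\frac{\lambda k}{m}+5\sqrt{2k}\,\varepsilon+\frac{2m\varepsilon^2}{\lambda}=(3+5\sqrt2)\sqrt k\,\varepsilon\le11\sqrt k\,\varepsilon .$$

**The remaining events.** On $\mathcal G_D$ we have $\|Ub(d_0)\|\le1+\|v\|/(2\lambda)$. By Markov's inequality, the probability that $\mathcal G_D$ holds and $\|Ub(d_0)\|>2$ is at most $m\varepsilon^2/\lambda^2=k/m$. Outside an event of probability at most $5k/m$, both good events therefore hold and (3) equals $s^{\rm s}-s^*$.

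In all cases $|s^{\rm s}-s^{\rm t}|\le2M\sqrt m+M\le3M\sqrt m$. Adding the contributions gives

$$\mathbb E\operatorname{Err}(s^{\rm s})\le\varepsilon+11\sqrt k\,\varepsilon+15kM/\sqrt m ,$$

which implies the stated bound. ∎

## B Deferred proofs from Section 4

For $u,x\in\mathbb F_2^\nu$, write $\chi_x(u)=(-1)^{u\cdot x}$. We repeatedly use the following fact:

$$Z\le1\ \text{ and }\ \mathbb EZ\ge\eta\quad\Longrightarrow\quad\Pr[Z\ge\eta/2]\ge\eta/2.\tag{4}$$

### B.1 Proof of Theorem 4.1

**Reduction to two documents.** For each nonzero $h\in\mathbb F_2^n$, compute an $n\times(n-1)$ matrix $Q_h$ whose columns form a basis of $\{r:r\cdot h=0\}$. For $u\in\mathbb F_2^{n-1}$, define

$$\sigma_{h,u}(x)=x+\big((Q_hu)\cdot x\big)h .$$

This linear map fixes $h$ and is its own inverse.

Draw $A_0\in\Gamma$, $h\ne0$ and $u$ uniformly and independently, and put $A=\sigma_{h,u}\circ A_0$. Then $A$ is uniform and independent of $h$. Consequently $A$, $d^+=A^{-1}(w)$ and $d^-=A^{-1}(w+h)$ have exactly the joint law in the definition of the advantage.

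Put $w'=Q_h^\top w$, $d_0=A_0^{-1}(w)$ and $d_1=A_0^{-1}(w+h)$. We have $A^{-1}=A_0^{-1}\circ\sigma_{h,u}$ and $\sigma_{h,u}(w)=w+(u\cdot w')h$. So $(d^+,d^-)$ equals $(d_0,d_1)$ if $u\cdot w'=0$, and $(d_1,d_0)$ otherwise. Writing $f_u=f(\sigma_{h,u}\circ A_0)$ and $v=g(d_0)-g(d_1)$, we get

$$\Delta=\chi_{w'}(u)\langle f_u,v\rangle .$$

The vector $v$ does not depend on $u$. By (4), with probability at least $\eta/2$ the pair $(A_0,h)$ satisfies

$$\mathbb E_u\min\{1,\chi_{w'}(u)\langle f_u,v\rangle\}\ge\eta/2.\tag{5}$$

**Part (a).** Suppose (5) holds. Rescale $f_u$ by a power of two to make it integral, and rescale $v$ inversely. Lemma B.2 below, applied with $\eta/2$, gives a predictor $H$ that uses only values of $f$. Its correlation with $\chi_{w'}$ is at least $1/\operatorname{poly}(T/\eta)$. Lemma B.1 then outputs a list that contains $w'$ with probability at least $1/2$.

The kernel of $Q_h^\top$ is $\{0,h\}$, so we output both preimages of every list element. One trial finds $w$ with probability at least $\eta/4$, and $4/\eta$ independent trials find it with probability at least $1/2$.

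**Part (b).** Use instead $H(u)=\langle f_{u'},f_{u'+u}\rangle/K^2$, with a fresh uniform $u'$. Inequality (5) and $\|v\|\le2K$ imply $\|\mathbb E_u[\chi_{w'}(u)f_u]\|\ge\eta/(4K)$. Since $u'$ and $u'+u$ are independent and uniform,

$$\mathbb E[H(u)\chi_{w'}(u)]=\frac{\|\mathbb E_u[\chi_{w'}(u)f_u]\|^2}{K^2}\ge\frac{\eta^2}{16K^4}.$$

Apply Lemma B.1 and finish as in (a).

The random choices determine every argument passed to $f$. What remains is $\operatorname{poly}(n,K,1/\eta)$ inner products, followed by signs of signed sums of these products, followed by fixed affine maps over $\mathbb F_2$. The division by $K^2$ can be omitted, since it affects no sign. Fast integer multiplication gives the size bound. Multiplication, iterated addition and parity have constant-depth threshold circuits of polynomial size (Chandra et al., 1984), which gives the depth bound. ∎

### B.2 Predicting and decoding a parity

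The first lemma is the Goldreich–Levin theorem. We include its standard proof because part (b) uses the form of the algorithm.

**Lemma B.1.** *Let $H:\mathbb F_2^\nu\to[-1,1]$ be a randomized procedure with $\mathbb E[H(u)\chi_x(u)]\ge\theta>0$ for uniform $u$. From $\operatorname{poly}(\nu/\theta)$ nonadaptive calls to $H$, and as many additions and sign tests, one obtains a list that contains $x$ with probability at least $1/2$.*

*Proof.* Let $t$ be least with $2^t-1\ge2\nu/\theta^2$. Draw $u_1,\dots,u_t$ uniformly, and put $u_J=\sum_{j\in J}u_j$ for nonempty $J\subseteq[t]$. Evaluate $H(u_J+e_i)$ with fresh coins for all $J$ and all standard basis vectors $e_i$. For each guess $b\in\mathbb F_2^t$, output the vector whose $i$th bit is $0$ exactly when

$$\sum_J(-1)^{\sum_{j\in J}b_j}H(u_J+e_i)>0 .$$

For the guess $b_j=u_j\cdot x$, this sum equals $(-1)^{x_i}\sum_J\chi_x(u_J+e_i)H(u_J+e_i)$. The terms of the last sum are pairwise independent, lie in $[-1,1]$, and have mean at least $\theta$. By Chebyshev's inequality, that sum is positive except with probability $1/(2\nu)$. Take a union bound over $i$. ∎

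**Lemma B.2.** *Let $f_u\in\mathbb Z^p$ for $u\in\mathbb F_2^\nu$, with $p\le T$ and entries of magnitude at most $2^T$. Let $1/\eta$ be a positive integer. Suppose some $v\in\mathbb R^p$ satisfies*

$$\mathbb E_u\min\{1,\chi_x(u)\langle f_u,v\rangle\}\ge\eta .$$

*Put $m=2^{15}(T/\eta)^5$. There is a randomized procedure $H$ with values in $[-1,1]$ such that $\mathbb E[H(u)\chi_x(u)]\ge1/m^2$. It runs in time $\operatorname{poly}(\nu,m)$ with oracle access to $u\mapsto f_u$, and uses neither $x$ nor $v$.*

*Proof.* Let $\beta=\eta^3/(256T)$.

**Removing outliers.** Given $u_1,\dots,u_m$ and $I\subseteq[m]$, let $X_I$ be the $m\times p$ matrix whose $i$th row is $f_{u_i}$ for $i\in I$ and zero otherwise. Let $\Pi$ be the orthogonal projector onto its column space. Start with $I=[m]$. While some $\Pi_{ii}>\beta$, delete the first such $i$ from $I$ and recompute $\Pi$. Exact rational arithmetic does this in polynomial time.

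To count the deletions, consider a phase in which $X_I$ has constant rank $r\ge1$. Choose $r$ independent columns at the start of the phase, and call the submatrix $Y_I$. These columns continue to span the column space as rows are set to zero.

By the matrix determinant lemma, deleting $i$ multiplies $\det(Y_I^\top Y_I)$ by $1-\Pi_{ii}\le e^{-\beta}$. This determinant is a positive integer until the rank drops. It starts at no more than $(m4^T)^T$, by Hadamard's inequality. A phase therefore has at most $1+\beta^{-1}T\ln(m4^T)$ deletions.

There are at most $T$ phases, and $\ln(m4^T)\le17T/\eta$. So the total number of deletions is at most

$$T+4352\,T^4/\eta^4\le\eta m/4 .$$

From now on, $I$ and $\Pi$ denote the final set and projector.

**The labels have a large projection.** Let the $u_i$ be independent and uniform. Put $y_i=\chi_x(u_i)$ and $z_i=y_i\langle f_{u_i},v\rangle$. By (4), with probability at least $\eta/2$ we have $\sum_{i=1}^m\min\{1,z_i\}\ge\eta m/2$. On this event,

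$$\sum_{i\in I}\min\{1,z_i\}\ge\eta m/4 .$$

Let $Z_+$ and $Z_-$ be the sums over $I$ of the positive and negative parts of $z_i$. Let $Z_1\le\min\{m,Z_+\}$ be the sum of the positive parts truncated at 1. The last display says $Z_1-Z_-\ge\eta m/4$. Hence $Z_+>0$ and $Z_-\le(1-\eta/4)Z_1\le(1-\eta/4)Z_+$. The nonzero vector $a=X_Iv$ therefore satisfies

$$\langle y,a\rangle=Z_+-Z_-\ge\frac\eta4Z_+\ge\frac\eta8\|a\|_1 .$$

Since $\Pi a=a$, we have $|a_i|=|\langle\Pi e_i,a\rangle|\le\sqrt\beta\,\|a\|_2$. It follows that $\|a\|_1\ge\|a\|_2^2/\|a\|_\infty\ge\|a\|_2/\sqrt\beta$. Thus, on the event above,

$$y^\top\Pi y\ge\frac{\langle y,a\rangle^2}{\|a\|_2^2}\ge\frac{\eta^2}{64\beta}.$$

As $y^\top\Pi y\ge0$ always, its mean is at least $\eta^3/(128\beta)=2T$. The diagonal terms contribute $\operatorname{tr}\Pi\le T$, so

$$\mathbb E\sum_{i\ne j}\Pi_{ij}\,\chi_x(u_i+u_j)\ge T\ge1.\tag{6}$$

**The predictor.** On input $u$, choose a uniform ordered pair $i\ne j$. Draw $u_l$ uniformly for all $l\ne j$, set $u_j=u_i+u$, and return $\Pi_{ij}\in[-1,1]$. When $u$ is uniform, the tuple $(u_1,\dots,u_m)$ is uniform and independent of $(i,j)$. The claim follows from (6). ∎

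### B.3 Proof of Theorem 4.2

**The distributions.** Encode a 3-CNF on $n$ variables by the $O(n^3)$-bit indicator vector of its clauses. Call $n$ *$j$-hard* if, for some distribution of uniquely satisfiable formulas, every circuit of size at most $n^j$ finds $w_\varphi$ with probability below $n^{-j}$. We claim that for each $j$, infinitely many $n$ are $j$-hard.

Suppose this fails for some $j$. For large $n$, every nonempty set of uniquely satisfiable formulas then has a circuit of size at most $n^j$ that solves at least an $n^{-j}$ fraction of it. Apply this repeatedly to the formulas not yet solved. After $O(n^{j+3})$ rounds none remain. Running all these circuits and checking their outputs solves every uniquely satisfiable 3-CNF in polynomial size.

The reduction of Valiant and Vazirani (1986) keeps unsatisfiable formulas unsatisfiable, and makes satisfiable ones uniquely satisfiable with inverse-polynomial probability. The usual gate-by-gate conversion to 3-CNF preserves the number of solutions. Repeating the reduction and fixing its coins would therefore put SAT in $\mathsf{P/poly}$. This proves the claim.

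Choose $n_1<n_2<\cdots$ such that $n_j$ is $j$-hard. Let $\mathcal N=\{n_j\}$, and let $\rho_{n_j}$ be the corresponding distributions. Along $\mathcal N$, polynomial-size circuits find $w_\varphi$ with probability $n^{-\omega(1)}$.

This is the only property of $\rho_n$ used below. If $\Psi$ is an injective one-way function, it holds for all $n$ with $\varphi(x)=\mathbf 1[\Psi(x)=\omega]$, where $\omega=\Psi(w)$ for a uniform $w$. That gives the last sentence of the theorem.

**Item 1.** Suppose $\mathbb E\min\{t,\Delta\}>\eta t$. After replacing $g$ by $g/t$, the advantage averaged over $\varphi$ exceeds $\eta$. By (4), it is at least $\eta/2$ with probability at least $\eta/2$ over $\varphi$.

On input $\varphi$, run Theorem 4.1(a) on $f(\varphi,\cdot)$ with parameter $\eta/2$, and test each candidate on $\varphi$. This finds $w_\varphi$ with probability at least $\eta/4$. Fixing the random choices gives a circuit with at least this success probability, whose size is bounded by a polynomial that depends only on $c$. This is impossible for large $n\in\mathcal N$.

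If $d^+$ were always ranked strictly first, taking $t=\min\Delta>0$ would violate the inequality just proved.

**Item 2.** Let $s^\pm=s^{\rm s}(q,d^\pm)$. By the triangle inequality and item 1,

$$\operatorname{Err}(s^{\rm s})=\tfrac12\mathbb E\big[|s^+-M|+|s^-+M|\big]\ge M-\tfrac12\mathbb E\min\{2M,\Delta\}\ge(1-\eta)M .$$

Next let $\psi\ge0$ be convex and differentiable, with $\psi(0)>0$ and $\psi'(0)<0$. Put $t=\psi(0)/|\psi'(0)|$. The tangent at $0$ gives $\psi(z)\ge\psi(0)(1-\min\{t,z\}/t)$. By item 1,

$$\mathbb E\psi(\Delta)\ge(1-\eta)\psi(0).\tag{7}$$

Convexity of the logistic loss gives $R(s^{\rm s})\ge\mathbb E\ln(1+e^{-\Delta/2})$. For the softmax loss, let $\Delta_1,\dots,\Delta_{L-1}$ be the score differences to the negatives. Concavity of the logarithm gives

$$\ln\Big(1+\sum_je^{-\Delta_j}\Big)\ge\frac1{L-1}\sum_j\ln\big(1+(L-1)e^{-\Delta_j}\big).$$

Both bounds now follow from (7).

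**Item 3.** Put $\xi=\eta/5$. We may assume $\alpha+\xi\le1$. Let $\theta(q,d)$ be the angle between $f(q)$ and $g(d)$. A random Gaussian hyperplane separates these vectors with probability $\theta/\pi$ (see Charikar, 2002). Draw

$$b=\lceil2\pi^2\gamma^{-2}\ln(2/\xi^2)\rceil=O(\log n)$$

such hyperplanes, and let $\tilde\theta(q,d)$ be $\pi$ times the fraction that separate the two vectors. Call $d$ *distorted* if $|\tilde\theta-\theta|\ge\gamma/2$. By Hoeffding's inequality, this has probability at most $\xi^2$. So with probability at least $1-2\xi$, the document $d^+$ is undistorted and at most $\xi N$ documents are distorted.

Let $\zeta(q)\in\{0,1\}^b$ record the side of each hyperplane on which $f(q)$ lies. Let $\Lambda(\zeta(q))$ be the $\lfloor(\alpha+\xi)N\rfloor$ documents with smallest $\tilde\theta$, with ties broken in a fixed order. This list depends on $q$ only through $\zeta(q)$.

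If $d$ and $d^+$ are undistorted and $\tilde\theta(q,d)\le\tilde\theta(q,d^+)$, then $\theta(q,d)<\theta(q,d^+)+\gamma$. Such a $d$ is counted by $\operatorname{rank}_\gamma(q)$. Hence, for some fixed choice of hyperplanes,

$$\Pr[d^+\in\Lambda(\zeta(q))]\ge\Pr[\operatorname{rank}_\gamma(q)\le\alpha N]-2\xi .$$

On the other hand, $\Pr[d^-\in\Lambda(\zeta(q))]\le(\alpha+\xi)N/(N-1)\le\alpha+2\xi$ for large $n$.

Define a new student of dimension $2^b=\operatorname{poly}(n)$. Its query embedding is the indicator vector of $\zeta(q)$. Its document embedding has coordinates $\mathbf 1[d\in\Lambda(\zeta)]$. Each bit of $\zeta(q)$ is a linear threshold function of at most $T$ bits, so it can be computed with integer weights of $O(T\log T)$ bits (Muroga, 1971). The new query encoder thus has polynomial size.

Item 1, applied with $t=1$ and a larger constant $c$, bounds $\Pr[d^+\in\Lambda]-\Pr[d^-\in\Lambda]$ by $\xi$. Combining the three bounds gives $\Pr[\operatorname{rank}_\gamma(q)\le\alpha N]\le\alpha+5\xi$. ∎

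## C Deferred proofs from Section 5

**Proof of Corollary 5.1.** A solver computes $d^+=A^{-1}(w_\varphi)$ with $\operatorname{poly}(n)$ further gates. Choose a power of two $r$ with $\sqrt n\le r<2\sqrt n$. Set $f(q)_i=(-1)^{d_i^+}/r$ and $g(d)_i=(-1)^{d_i}r/(2n)$. Both norms are at most 1. Now $\Delta$ is the relative Hamming distance between $d^+$ and $d^-$, which is at most 1 and has mean at least $1/2$. This proves the first inequality. Exhaustive search then shows that $\log\operatorname{Enc}_n=O(n)$.

For the second inequality, apply Theorem 4.1(b) with $K=1$ and $\eta=1/2$. Repeat it $\operatorname{poly}(n)$ times, so that the failure probability is below $1/|\Phi_n|$. Fix random choices that succeed for every $\varphi$, and select the candidate that satisfies $\varphi$. The resulting circuit has size $\operatorname{poly}(n)\cdot\operatorname{Enc}_n$. ∎

**Proof of Corollary 5.2.** Repeat the preceding argument with the constant-depth form of Theorem 4.1(b), and with $K$ and $1/\eta$ polynomial in $n$. The calls to $f$ run in parallel. Checking and selecting a candidate uses parities, ANDs and ORs. So nonsingular systems over $\mathbb F_2$ can be solved in nonuniform $\mathsf{TC}^0$.

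Given $5\times5$ permutation matrices $P_1,\dots,P_\ell$ and a basis vector $e$, the equations $x_0=e$ and $x_i=P_ix_{i-1}$ form a nonsingular triangular system. Solving it for each $e$ computes $P_\ell\cdots P_1$. This problem is complete for $\mathsf{NC}^1$ under constant-depth reductions (Barrington, 1989). ∎

**Proof of Corollary 5.3.** Exchanging the two arguments leaves the risk unchanged, so the lower bound is item 2 of Theorem 4.2.

For the upper bound, a query is now a point $x\in\{0,1\}^n$ and a document is a pair $(\varphi,A)$. Score them by $t\big(\frac12-\operatorname{dist}(x,A^{-1}(w_\varphi))\big)$, where dist is Hamming distance. This score is a real affine function of $x$, so the query embedding $(x,1)$ suffices. Its risk is at most $\ln(1+e^{-t/2})$, which tends to zero as $t\to\infty$. ∎

**Proof of Proposition 5.4.** Draw $(q_0,d_0)\sim\mu^\times$, and set $f(q)=a(q,d_0)$ and $g(d)=b(q_0,d)$. Then

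$$|s^{\rm s}(q,d)-s^{\rm p}(q,d)|\le K\|a(q,d)-a(q,d_0)\|+K\|b(q,d)-b(q_0,d)\| .$$

Apply the triangle inequality through $F(q)$ and $G(d)$, and take expectations. The terms evaluated at $(q,d)$ contribute $K\delta$. The others contribute $K$ times the same loss under $\mu^\times$, which is at most $2K\delta$ because $\mu^\times\le2\mu$. Some choice of $(q_0,d_0)$ therefore has error at most $3K\delta$.

This student has $R(s^{\rm s})\le R(s^{\rm p})+3K\delta$. Item 2 of Theorem 4.2 gives the second claim. ∎

**Proof of Proposition 5.5.** Pad each clause to three literals by repetition. In $\varphi(A(d))$, the truth values of these literals are affine forms $\ell_1,\ell_2,\ell_3$ in $d$ over $\mathbb F_2$. Among their seven nonempty sums, exactly four equal 1 if the clause is satisfied, and none do otherwise.

Write such a sum as $\langle r,\tilde d\rangle\bmod2$, with $\tilde d=(d,1)$ and $r\in\{0,1\}^{n+1}$. Its value is

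$$\max_{\substack{1\le j\le n+1\\ j\text{ odd}}}\big(1-(\langle r,\tilde d\rangle-j)^2\big)=\max_{\substack{1\le j\le n+1\\ j\text{ odd}}}\big\langle(1,\,r,\,r\otimes r),\ (1-j^2,\,2j\tilde d,\,-\tilde d\otimes\tilde d)\big\rangle .$$

Use seven query vectors per clause and one document vector per odd $j$. The score is then four times the number of satisfied clauses, which only $d^+$ maximizes. ∎
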